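# The Radius of Attraction of Gradient Projection with Exact Line Search in Optimal Control of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Veliov's error estimate for Euler discretization combined with gradient projection assumes that the *output* of the procedure is uniformly close to a metrically regular solution. We show that, with exact line search, closeness of the *initial guess* does not suffice. In an example with a unique, strongly metrically regular optimal solution, the procedure started at that very solution drives the residual to zero while its error stays at least one.

We then determine how small the radius of attraction in the maximum norm can be. We assume C² data, Lipschitz initial state and optimal control, quadratic growth, and a coercive second variation with condition number at most $K$. For mesh sizes $h,\tau$, the worst-case radius is of order $(h\tau)^{1/2}$ for every $K>1$. For interior optimal controls it is bounded below independently of the mesh if $K<2$, and for $K>2$ we find its sharp exponent explicitly.

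**Keywords:** optimal control, heterogeneous systems, gradient projection, mesh independence, lower bounds

## 1 Introduction

Following Veliov [10], we consider on $D=[0,1]\times P$, $P=[0,1]$, the heterogeneous system

$$\dot x(t,p)=f(p,x,y,u),\quad x(0,p)=x_0(p),\qquad y(t,p)=\int_P g(p,q,x(t,q),u(t,q))\,dq, \tag{1}$$

and the problem

$$\min_{u\in\mathcal U}\ J(u):=\int_P l(x(1,p))\,dp+\int_D L(p,x,y,u)\,dp\,dt. \tag{2}$$

Here $\mathcal U$ consists of the measurable functions on $D$ with values in a convex compact set $U\subset\mathbf R^r$.

The procedure in [10] uses the mesh $t_k=kh$, $p_i=i\tau$, with $h=1/N$ and $\tau=1/M$. The discrete controls form the set $\tilde{\mathcal U}\subset\mathcal U$ of functions that are constant on each box $Q_{ki}=[t_k,t_{k+1})\times[p_i,p_{i+1})$. The Euler scheme and the left rectangular rule turn $J$ into a function $\tilde J$ on $\tilde{\mathcal U}$. Let $\tilde J'$ be its gradient in $L_2(D)$, and let $\mathcal P$ be the pointwise projection on $U$. The line search proposed in [10] minimizes

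$$\varphi(\alpha)=\tilde J(u(\alpha)),\qquad u(\alpha)=\mathcal P(u-\alpha\tilde J'(u)),\qquad \alpha\ge0. \tag{3}$$

We call a *run* any sequence in which $u^{j+1}$ minimizes $\tilde J$ on the closure of the arc (3) issuing from $u^j$. The quality of an iterate is measured by the residual

$$\tilde\rho(u)=\max_{k,i}\ \operatorname{dist}\big(-\tilde J'(u)_{ki},\,N_U(u_{ki})\big),$$

where $N_U$ is the normal cone.

Suppose that the Pontryagin system of (1), (2) is strongly metrically regular (SMR) at a solution with control $u^*$. This means that under small $L_\infty$-perturbations it has a locally unique solution, which depends on the perturbation in a Lipschitz way. Theorem 1 in [10] gives

$$\|u-u^*\|_\infty\le C(h+\tau+\tilde\rho(u)), \tag{4}$$

provided that the computed solution and its residual lie in certain mesh-independent neighborhoods of the reference solution and of zero. Thus the hypothesis concerns the result of the computation. The natural improvement would be to require only that the computation *starts* near $u^*$.

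The aim of this paper is to determine how far such an improvement is possible. We work under favorable conditions. The data are $C^2$, the functions $x_0$ and $u^*$ are Lipschitz, and for some $\gamma,m>0$ and $K\ge1$

$$J(u)\ge J(u^*)+\gamma\|u-u^*\|_2^2\quad\text{for all }u\in\mathcal U, \tag{A1}$$

$$m\|d\|_2^2\le J''(u^*)(d,d)\le Km\|d\|_2^2\quad\text{for all }d\in L_\infty(D). \tag{A2}$$

On fine meshes $\tilde J$ then has a unique minimizer $\bar u$, at distance $O(h+\tau)$ from $u^*$. Nevertheless, even the initial guess $u^0=u^*$ may fail (Theorem 1). Theorem 2 describes the largest $L_\infty$-ball around $\bar u$ from which all runs converge to $\bar u$:

| Optimal control | Condition number | Worst-case radius |
|---|---|---|
| may touch $\partial U$ | any $K>1$ | of order $(h\tau)^{1/2}$ |
| interior | $K<2$ | of order $1$ |
| interior | $K\ge2$ | $(h\tau)^{\theta(K)+o(1)}$ |

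Here $\theta(K)=0$ for $K\le2$, and

$$\theta(K)=\max_{1<\mu<K/2}\ \frac{\log\frac{K-\mu}{\mu}}{2\log\frac{K-\mu}{\mu-1}}\qquad\text{for }K>2. \tag{5}$$

The quotient lies in $(0,1/2)$ and tends to zero at both ends of the interval, so the maximum exists. For instance, $\theta(3)\approx0.09$, $\theta(10)\approx0.34$ and $\theta(100)\approx0.48$. For $h=\tau$, the first row says that a safe ball may contain only controls that already have the accuracy promised by (4).

We mention some earlier work. Line search along the projection arc was analyzed by McCormick and Tapia [7]. Mesh independence of gradient projection was studied by Kelley and Sachs [6]. The closest results known to us are the local convergence theorems of Tian and Dunn [9] and Dunn [4]. They concern Armijo-type steps and already face the discrepancy between $L_2$ and $L_\infty$ that drives our examples. The zigzag of steepest descent between two eigenvectors, which we use in Section 5, goes back to Akaike [1] and Forsythe [5]; the Euclidean norm of the gradient is studied in [8]. We know of no earlier sharp bound for the radius of attraction in the maximum norm in this setting.

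The next section presents the example. Section 3 collects properties of the discrete problem, and Section 4 analyzes one step of the procedure. The sharp bounds are proved in Section 5. Section 6 treats other step size rules, and Section 7 discusses the scope of the results.

## 2 An example in which the exact solution is a bad initial guess

We shall use the function $W(v)=v^2/2-v^4/3$. On $[-1,1]$ it satisfies $W(v)\ge v^2/6$ and $|W'(v)|\le1/3$, and $W'(\pm1)=\mp1/3$.

Let $f=1$, $g=1-2q$, $x_0=0$, $l=0$. Then $x=t$ and $y=0$, whereas the discretization gives $x_{ki}=t_k$ and $y_{ki}=\tau$. For a number $B\ge16$ define

$$U=\{u\in\mathbf R^5:\ \tfrac12(B^2u_1^2+u_2^2)\le u_3\le1,\ |u_4|\le1,\ 0\le u_5\le1\},$$

$$L=\frac12\sum_{i=1}^4u_i^2-\frac8Bu_1(u_2+u_4)+u_3+W(u_5)+(x+p)u_5-y\,(B^3u_1+u_2+yu_4+u_5).$$

Along the continuous trajectory $L\ge|u|^2/8$ on $U$, so (A1) holds with $u^*=0$. The second variation is multiplication by a matrix with eigenvalues $1$ and $1\pm8\sqrt2/B$. Hence (A2) holds with any prescribed $K>1$ if $B$ is large.

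The Pontryagin system is SMR because it is triangular. After a small perturbation, $x$ and $y$ are given explicitly. Then $u(t,p)$ solves a finite-dimensional variational inequality that is strongly monotone near zero, uniformly in $(t,p)$. Finally, the adjoint variables are given explicitly. Each of these steps is Lipschitz in the maximum norm.

**Theorem 1** *In this example let $h=\tau$ be sufficiently small. Then every run with $u^0=u^*$ satisfies*

$$\|u^j-u^*\|_\infty\ge1\quad\text{for all }j\ge1,\qquad \lim_{j\to\infty}\tilde\rho(u^j)=0.$$

*Moreover, in the first step $\varphi$ is strictly decreasing on $[0,1/\tau]$, and any first step size $\alpha\ge1/\tau$ implies the above inequality, whatever the later step sizes are.*

**Proof.** The first four components of $u(\alpha)$ are the same in all boxes. The corresponding part of the initial gradient is $b=(-B^3\tau,-\tau,1,-\tau^2)$. For $0<\alpha\le1/\tau$, projection on the paraboloid gives

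$$u_1=\frac{\alpha B^3\tau}{1+B^2\beta},\quad u_2=\frac{\alpha\tau}{1+\beta},\quad u_3=\frac{B^2u_1^2+u_2^2}2,\quad u_4=\alpha\tau^2,\qquad \beta=\alpha+u_3.$$

Thus $u_1\le B\tau$, $u_2,u_4\le\tau$ and $u_3=O(\tau^2)$, so the other constraints on these components are inactive. All $O$-terms are uniform in $\alpha$.

Put $\zeta=u_3-\alpha u_3'$, where the prime means $d/d\alpha$. Then

$$u_1'=\frac{B^3\tau(1+B^2\zeta)}{(1+B^2\beta)^2},\qquad u_2'=\frac{\tau(1+\zeta)}{(1+\beta)^2},\qquad u_3'=B^2u_1u_1'+u_2u_2'.$$

It follows that $|\zeta|\le C\tau^2(1+|\zeta|)$. Hence $\zeta=O(\tau^2)$, and $u_i,u_i'>0$ for $i\le4$.

The vector $-\alpha b-u$ is normal to the surface on which $u$ moves, so $b\cdot u'=-u\cdot u'/\alpha$. The contribution of the first four components to $\varphi'$ is therefore

$$\psi=\Big(1-\frac1\alpha\Big)\sum_{i=1}^4u_iu_i'-\frac8B\big(u_1(u_2+u_4)\big)'.$$

It is negative for $\alpha\le1$. For $1\le\alpha\le1/\tau$ the formulas above give

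$$\frac8Bu_1\ge7\tau,\qquad u_1u_1'\le(4+O(\tau^2))\tau u_2',\qquad u_3u_3'=O(\tau^3)u_2'.$$

Consequently $\psi\le(-2+O(\tau^2))\tau u_2'-6\tau u_4'\le-6\tau^3$.

The fifth component of the gradient is $W'(u_5)+t_k+p_i-\tau$. Outside $Q_{00}$ it is nonnegative at $u_5=0$, so $u_5$ remains zero there in all iterations. In $Q_{00}$ we have $u_5(\alpha)=\min\{1,\alpha\tau\}$. For $\alpha<1/\tau$ this box contributes $\tau^3(W'(\alpha\tau)-\tau)$ to $\varphi'$. The contribution is nonpositive for $\alpha\le1$ and never exceeds $\tau^3/3$.

Thus $\varphi'<0$ on $(0,1/\tau)$, and the first step produces $u_5=1$ in $Q_{00}$. The fifth component of the gradient in this box is then $-1/3-\tau<0$, so this value never changes.

From now on the fifth component has zero residual. The other four perform a run for a strongly convex quadratic function on a convex set in $\mathbf R^4$. Each step is at least as good as a fixed short step, so they converge to the minimizer. This minimizer is $O(\tau)$ and the gradient there is nonzero, so it lies on the smooth part of the boundary.

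An interior iterate would have a gradient orthogonal to the preceding one, which is impossible for large $j$. Hence the iterates eventually lie on the smooth part of the boundary. The unit normal is continuous there, and so $\tilde\rho(u^j)\to0$. Q.E.D.

By the monotonicity of $\varphi$, taking a local instead of a global minimizer in the line search does not help.

## 3 Preliminary material

**Standing assumptions.** The set $U$ is convex and compact, and $x_0$ is Lipschitz. The functions $f,g,l,L$ are $C^2$, and $|f|+|g|\le C(1+|x|+|y|)$ for $u\in U$. There is a Lipschitz control $u^*\in\mathcal U$ satisfying (A1) and (A2).

Multiplying $J$ by a positive number does not change the runs, so in the general arguments we take $m=1$. We call $u^*$ *interior* if $u^*(D)\subset\operatorname{int}U$. Put $\varepsilon=h+\tau$. A mesh is *fine* if $\varepsilon$ is sufficiently small. The positive constants $c,C$ never depend on the mesh.

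A *step function* is a function that is constant on each box. Step functions satisfy

$$\sqrt{h\tau}\,\|d\|_\infty\le\|d\|_2\le\|d\|_\infty. \tag{6}$$

We recall the gradient formula from [10, Section 4.2]. With $s=(x,y,u)$, let

$$H_{ki}(s)=\xi_{k+1,i}f(p_i,s)+L(p_i,s)+\tau\sum_j\eta_{k+1,j}\,g(p_j,p_i,x,u).$$

Then $\tilde J'(u)_{ki}=H_u$, where $\xi_{Ni}=l_x$, $\eta_{k+1,i}=H_y$ and $\xi_{ki}=\xi_{k+1,i}+hH_x$. The continuous formulas are analogous.

Denote by $a^*$ the continuous function $H_{uu}$ along the optimal process. Let $A[u]$ be the Hessian of $\tilde J$, and let $A^*$ represent the restriction of $J''(u^*)$ to step functions. Both operators are self-adjoint in $L_2$, and the spectrum of $A^*$ lies in $[1,K]$. Finally, set

$$(\mathcal Md)(t,p)=\int_0^1|d(t',p)|\,dt'+\int_P|d(t,q)|\,dq+\|d\|_1.$$

**Lemma 1** *For $u\in\tilde{\mathcal U}$ and $v\in\mathcal U$,*

$$\|\tilde J'(u)-J'(v)\|_\infty\le C(\|u-v\|_\infty+\varepsilon). \tag{7}$$

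*Moreover, $A[u]=a[u]+S[u]$, where $a[u]$ is multiplication by a matrix-valued step function, and*

$$|a[u]|\le C_0,\qquad |S[u]d|\le C_0\,\mathcal Md, \tag{8}$$

$$\|a[u]-a^*\|_\infty+\|A[u]-A^*\|_2\to0\quad\text{as }\ \|u-u^*\|_\infty+\varepsilon\to0. \tag{9}$$

**Proof.** All states and adjoint variables are uniformly bounded. The discrete ones, interpolated as in [10, Section 5], satisfy the continuous state and adjoint equations with residual $O(\varepsilon)$. By Gronwall's inequality they differ from those corresponding to $v$ by $O(\|u-v\|_\infty+\varepsilon)$. This gives (7).

Differentiate the discrete equations in a direction $d$. Summing over $i$ and applying Gronwall's inequality, forwards for $x$ and backwards for $\xi$, we get $\int_P(|\delta x|+|\delta\xi|)\,dp\le C\|d\|_1$. Therefore

$$|\delta y|+\int_P|\delta\eta|\,dp\le C\Big(\int_P|d(t,q)|\,dq+\|d\|_1\Big).$$

A second application, now for fixed $i$, yields

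$$|\delta x|+|\delta\xi|\le C\Big(\int_0^1|d(t',p)|\,dt'+\|d\|_1\Big).$$

Since $\eta$ enters $H_u$ only through a sum over the parameter, (8) holds with $a[u]=H_{uu}$.

Both second variations have the form $\int_Pl_{xx}(\delta x,\delta x)\,dp+\int_DH_{ss}(\delta s,\delta s)\,dp\,dt$. In the limit in (9), their coefficients and those of the linearized equations differ uniformly by $o(1)$. By Gronwall's inequality in $L_2(P)$, the linearized states differ by $o(1)\|d\|_2$ in $L_2(D)$, and so do the terminal values of $\delta x$ in $L_2(P)$. This proves (9). Q.E.D.

We write $\bar A$ for an average of $A[\cdot]$ over a segment. Thus $\tilde J'(u)-\tilde J'(v)=\bar A(u-v)$. Such averages inherit (8) and (9), and are bounded by $4C_0$ in both $L_2$ and $L_\infty$.

The next lemma transfers $L_2$-bounds to a norm equivalent to the maximum norm. For a union $E$ of boxes put $[d]_E=|E|^{-1/2}\|d1_E\|_2$. Let $\|d\|_*$ be the maximum of $[d]_E$ over all rows and columns of the mesh. For $\Omega\ge1$ define

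$$\|d\|_\Omega=\|d\|_\infty+\Omega\|d\|_*+\Omega^2\|d\|_2.$$

This norm is monotone in $|d|$, and $\|d\|_\infty\le\|d\|_\Omega\le3\Omega^2\|d\|_\infty$.

**Lemma 2** *For $T=I-\alpha\bar A$ with $\alpha\ge0$, we have $\|Td\|_\Omega\le(\|T\|_2+3\alpha C_0/\Omega)\|d\|_\Omega$.*

**Proof.** Splitting $d=d1_E+d1_{D\setminus E}$ and using (8), we obtain

$$[Td]_E\le\|T\|_2[d]_E+\alpha C_0[\mathcal M(d1_{D\setminus E})]_E.$$

The last bracket vanishes for $E=D$. For a row or a column it is at most $2\|d\|_2$, because the integral along $E$ vanishes. For a single box it is at most $3\|d\|_*$. It remains to add the three estimates with weights $\Omega^2,\Omega,1$. Q.E.D.

By (9) we can fix $R>0$ such that, on fine meshes, the spectrum of $A[u]$ lies in $[1/2,2K]$ for all $u$ in

$$\mathcal B=\{u\in\tilde{\mathcal U}:\|u-u^*\|_\infty\le R\}.$$

Put $\Phi(u)=\mathcal P(u-\tilde J'(u)/(2K))$.

The first estimate below is of the kind known for ordinary differential equations [3]. The proof of the second separates small and large variations, as in the decomposition principle of [2].

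**Proposition 1** *There is $\bar\gamma\in(0,1]$ such that on every fine mesh $\tilde J$ has a unique minimizer $\bar u$, and*

$$\|\bar u-u^*\|_\infty\le C\varepsilon,\qquad \tilde J(u)-\tilde J(\bar u)\ge\bar\gamma\|u-\bar u\|_2^2\quad\text{for all }u\in\tilde{\mathcal U}. \tag{10}$$

**Proof.** For $u,v\in\mathcal B$ we have $|\Phi(u)-\Phi(v)|\le|(I-\bar A/(2K))(u-v)|$ pointwise. By Lemma 2 with a large $\Omega$, the map $\Phi$ has Lipschitz constant $1-1/(8K)$ on $\mathcal B$ in the norm $\|\cdot\|_\Omega$. By (7) and the stationarity of $u^*$, it moves the nodal interpolant of $u^*$ by $O(\varepsilon)$. The contraction principle gives a fixed point $\bar u$ satisfying the first estimate. With $\bar b=\tilde J'(\bar u)$, we have $\bar b\cdot(u-\bar u)\ge0$ pointwise for all $u\in\tilde{\mathcal U}$.

Let $d=u-\bar u$ and $F(e)=\tilde J(\bar u+e)-\tilde J(\bar u)-\langle\bar b,e\rangle$. Fix a large integer $n$. For one of the numbers $\sigma=n^{-i}$, $1\le i\le n^2$, the restriction $d_2$ of $d$ to $\{\sigma/n<|d|\le\sigma\}$ satisfies $\|d_2\|_2\le\|d\|_2/n$. Let $d_1$ and $d_3$ be the restrictions to $\{|d|\le\sigma/n\}$ and $E=\{|d|>\sigma\}$. The bounds on the Hessian give

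$$|F(d)-F(d_1)-F(d_3)|\le C\|d\|_2\|d_2\|_2+C\|d_1\|_\infty\|d_3\|_1\le\frac Cn\|d\|_2^2.$$

Since $\bar u+d_1\in\mathcal B$, we have $F(d_1)\ge\|d_1\|_2^2/4$.

Let $v=u$ on $E$ and $v=u^*$ elsewhere. Integrating the gradients along the two segments and using (7) and (A1), we get

$$\tilde J(\bar u+d_3)-\tilde J(\bar u)\ge J(v)-J(u^*)-C\varepsilon|E|\ge\gamma\|d_3\|_2^2-C\varepsilon|E|.$$

As $|E|\le n^{2n^2}\|d_3\|_2^2$, this is at least $\gamma\|d_3\|_2^2/2$ on fine meshes. Since $\langle\bar b,d_1+d_2\rangle\ge0$, we conclude that

$$\tilde J(u)-\tilde J(\bar u)\ge\frac14\|d_1\|_2^2+\frac\gamma2\|d_3\|_2^2-\frac Cn\|d\|_2^2.$$

For $n$ large enough this proves (10), and with it the uniqueness. Q.E.D.

## 4 One step of the numerical procedure

In this section $u^*$ is interior and the mesh is fine, so that $\tilde J'(\bar u)=0$. For a current iterate $u\ne\bar u$ we write

$$e=u-\bar u,\qquad b=\tilde J'(u),\qquad \mu=\frac{\langle A^*b,b\rangle}{\|b\|_2^2}\in[1,K].$$

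The superscript $+$ refers to the next iterate. Terms $o(1)$ tend to zero uniformly as $\|e\|_\infty+\varepsilon\to0$. For $u\in\mathcal B$ we have

$$\tfrac12\|e\|_2\le\|b\|_2\le2K\|e\|_2,\qquad \|b\|_\infty\le C\|e\|_\infty. \tag{11}$$

**Lemma 3** *There are $\bar\alpha\ge1$ and $R_0>0$ with the following property. If $\|e\|_\infty\le R_0$, then $u(\alpha)=u-\alpha b\in\mathcal B$ for $\alpha\le\bar\alpha$, and every point of the closed arc at which $\tilde J\le\tilde J(u)$ corresponds to some $\alpha<\bar\alpha$. The exact step $\alpha^*$ is unique, and $\alpha^*=1/\mu+o(1)$.*

**Proof.** Take $\bar\alpha=3(1+\sqrt{K/\bar\gamma})$. For small $R_0$ the first claim follows from (11).

If $\tilde J(v)\le\tilde J(u)$, then (10) gives $\bar\gamma\|v-\bar u\|_2^2\le K\|e\|_2^2$. Hence $\|v-u\|_2<\bar\alpha\|b\|_2=\|u(\bar\alpha)-u\|_2$. On the other hand, $\|u(\alpha)-u\|_2$ is nondecreasing, because $u(\alpha)$ minimizes $\langle b,v\rangle+\|v-u\|_2^2/(2\alpha)$ on $\tilde{\mathcal U}$. This proves the second claim.

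On $[0,\bar\alpha]$ the function $\varphi$ is strictly convex. The equation $\varphi'(\alpha^*)=0$ reads $\|b\|_2^2=\alpha^*\langle\bar Ab,b\rangle$, and it remains to use (9). Q.E.D.

A long step may amplify the error in a few boxes. The key point is that a long step also forces a strong decrease of a quantity equivalent to the $L_2$-error. Put

$$G(\mu)=\max\{K/\mu-1,\ 1-1/\mu\}.$$

For $\kappa\in(0,1)$ define

$$A_\kappa=A^*-(1-\kappa/2)I,\qquad V(b)=\frac{\|b\|_2^2}{\langle A_\kappa b,b\rangle^{1/2}},\qquad V(0)=0.$$

The spectrum of $A_\kappa$ lies in $[\kappa/2,K]$. Therefore $V$ is comparable with $\|\cdot\|_2$, and it is Lipschitz because its gradient is bounded off the origin. The constants depend only on $\kappa$ and $K$.

**Lemma 4** *For every $\kappa\in(0,1)$ there is $\Omega$ such that, if $\|e\|_\infty+\varepsilon$ is sufficiently small, then*

$$\|e^+\|_\Omega\le(G(\mu)+\kappa)\|e\|_\Omega,\qquad V(b^+)\le(1-1/\mu+\kappa)V(b).$$

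**Proof.** We have $e^+=(I-\alpha^*\bar A)e$ and $\|I-\alpha^*\bar A\|_2\le G(\mu)+o(1)$. The first inequality follows from Lemma 2.

Let $b^\circ=b-A^*b/\mu$. This vector is orthogonal to $b$. The Cauchy–Schwarz inequality for $A_\kappa$ gives

$$\|b^\circ\|_2^2=-\frac1\mu\langle A_\kappa b,b^\circ\rangle\le\frac1\mu\langle A_\kappa b,b\rangle^{1/2}\langle A_\kappa b^\circ,b^\circ\rangle^{1/2}.$$

Consequently

$$V(b^\circ)\le\frac1\mu\langle A_\kappa b,b\rangle^{1/2}=\frac{\mu-1+\kappa/2}{\mu}\,V(b).$$

By (9) and Lemma 3, $\|b^+-b^\circ\|_2=o(1)\|b\|_2$. The Lipschitz continuity of $V$ completes the proof. Q.E.D.

## 5 Error analysis

**Definition 1** The *radius of attraction* $\operatorname{rad}(h,\tau)$ is the supremum of the numbers $\delta\ge0$ such that every run with $u^0\in\tilde{\mathcal U}$ and $\|u^0-\bar u\|_\infty\le\delta$ converges to $\bar u$.

**Theorem 2** *Under the standing assumptions the following claims hold on all fine meshes.*

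(i) *$\operatorname{rad}(h,\tau)\ge c\,(h\tau)^{1/2}$.*

(ii) *Let $u^*$ be interior. Let $\theta(K)<\vartheta<1/2$, or let $K<2$ and $\vartheta=0$. There are $c,C>0$ and $\chi<1$ such that every run with $\|u^0-\bar u\|_\infty\le c(h\tau)^\vartheta$ satisfies*

$$\|u^j-\bar u\|_\infty\le C(h\tau)^{-\vartheta}\chi^j\|u^0-\bar u\|_\infty. \tag{12}$$

*In particular, $\operatorname{rad}(h,\tau)\ge c(h\tau)^\vartheta$.*

*Conversely, among the SMR problems with $C^\infty$ data that satisfy the standing assumptions there is:*

(iii) *for every $K>1$, one in which $U$ is a box and $\operatorname{rad}(h,\tau)\le C(h\tau)^{1/2}$ on all fine meshes;*

(iv) *for every $K>2$, one in which $U$ is an interval, $u^*$ is interior, and $\operatorname{rad}(h,\tau)\le C(h\tau)^{\theta(K)}$ on all fine meshes.*

**Proof.** *Claim (i).* Let $\Delta(u)=\tilde J(u)-\tilde J(\bar u)$ and

$$\mathcal V=\{u\in\tilde{\mathcal U}:\|u-\bar u\|_2\le R\sqrt{h\tau}/2\}.$$

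By (6) and (10), $\mathcal V\subset\mathcal B$. Since $\Phi$ is $L_2$-nonexpansive on $\mathcal B$, it maps $\mathcal V$ into itself. The point $\Phi(u)$ minimizes $\langle\tilde J'(u),v-u\rangle+K\|v-u\|_2^2$ over $v\in\tilde{\mathcal U}$. The bounds on the Hessian in $\mathcal B$ therefore give

$$\Delta(u^+)\le\Delta(\Phi(u))\le\Delta(v)+K\|v-u\|_2^2\qquad(u\in\mathcal V,\ v\in\mathcal B). \tag{13}$$

Suppose that $\|u^0-\bar u\|_\infty\le\frac R2\sqrt{\bar\gamma h\tau/K}$. With $v=\bar u$ we get $\Delta(u^j)\le\Delta(u^1)\le\bar\gamma R^2h\tau/4$ for $j\ge1$. By (10) the whole run lies in $\mathcal V$.

Now take $v=u+s(\bar u-u)$ with $s=\bar\gamma/(2K)$. Convexity, (10) and (13) give $\Delta(u^+)\le(1-s/2)\Delta(u)$. Hence the run converges to $\bar u$.

*Claim (ii).* We first check that

$$G(\mu)^{1-2\vartheta}(1-1/\mu)^{2\vartheta}<1\qquad\text{for all }\mu\in[1,K].$$

If $K<2$ and $\vartheta=0$, this says that $G<1$, which is true. If $\vartheta>0$, it is clear when $\mu=1$ or $G(\mu)\le1$. In the remaining case $1<\mu<K/2$ it follows from (5). By compactness there is $\kappa\in(0,1)$ such that

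$$\chi:=\max_{1\le\mu\le K}(G(\mu)+\kappa)^{1-2\vartheta}(1-1/\mu+\kappa)^{2\vartheta}<1.$$

Consider the function

$$\mathcal L(u)=\|u-\bar u\|_\Omega^{1-2\vartheta}\ V(\tilde J'(u))^{2\vartheta}.$$

By Lemmas 3 and 4, $u^+\in\mathcal B$ and $\mathcal L(u^+)\le\chi\mathcal L(u)$ whenever $u$ lies in a certain ball around $\bar u$ whose radius does not depend on the mesh. On $\mathcal B$, (6) and (11) imply

$$c(h\tau)^\vartheta\|u-\bar u\|_\infty\le\mathcal L(u)\le C\|u-\bar u\|_\infty.$$

So (12) holds for $u^j$ if all earlier iterates lie in this ball. If the constant $c$ in the claim is small, (12) in turn places $u^j$ in the ball. The claim follows by induction.

In the two remaining constructions $f=g=l=0$ and $u^*=\bar u=0$. The SMR property follows as in Section 2.

*Claim (iii).* Choose $\sigma\in(0,1/2]$ with $(1+\sigma)/(1-\sigma)\le K$, and let

$$U=[0,1]\times[-1,1]^2,\qquad L=\tfrac12(u_1^2+u_2^2)+\sigma u_1u_2+u_1+W(u_3).$$

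Conditions (A1) and (A2) hold. Let $0<\delta\le1/4$, and let $E$ be a union of boxes with $0<|E|\le\sigma^2\delta^2/6$. Start from

$$u^0=(\delta,\ -\sigma\delta-\sigma\delta^2/8,\ \delta1_E),\qquad \|u^0\|_\infty\le2\delta.$$

The gradient is $(b_1,-\sigma\delta^2/8,W'(\delta)1_E)$, where $b_1\ge1$ and $\delta/2\le W'(\delta)\le\delta$.

While $u_1(\alpha)>0$, we have $\varphi'\le-1/2+|E|\delta/3<0$. Afterwards, as long as $\alpha\le4/\delta$, we have $u_2(\alpha)\le-\sigma\delta/2$, and almost everywhere

$$\varphi'\le-\sigma^2\delta^3/16+|E|\delta/3<0.$$

Thus the step size is at least $4/\delta$, which gives $u_3=-1$ on $E$. Since $W'(-1)>0$, this value persists in all later iterations. Taking a single box for $E$ and $\delta=\sqrt{6h\tau}/\sigma$ proves the claim.

*Claim (iv).* Let $\mu$ be a maximizer in (5), and put

$$\lambda=2\mu-1\in(1,K),\qquad G=\frac{K-\mu}\mu>1,\qquad \Gamma=\frac{K-\mu}{\mu-1}.$$

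Then $G=\Gamma^{2\theta(K)}$. Take $U=[-G,G]$ and $L=a(p)Z(u)$, with smooth functions chosen as follows:

- $1\le a\le K$, $a(0)=K$, $a=1$ on $[1/4,1/2]$, and $a=\lambda$ on $[3/4,1]$;
- $Z$ is even and positive away from zero, $Z(v)=v^2/2$ for $|v|\le G^{1/3}$, and $Z'<0$ on $[G^{2/3},G]$.

Conditions (A1) and (A2) hold. Let $E_1$ and $E_2$ consist of the boxes with $p_i\in[1/4,1/2]$ and $p_i\in[3/4,1]$, respectively, and let $E_3=Q_{00}$. We use controls that are constant on each of these three sets and vanish elsewhere. The procedure preserves this form.

First consider the *model* iteration, in which $Z(v)=v^2/2$ everywhere and there is no constraint. Let $b_1,b_2,b_3$ be the $L_2$-norms of the $j$-th gradient on the three sets. Put $s_j=\log(b_2/b_1)$ and $w_j=b_3^2/b_1^2$. The exact step is $1/\mu_j$, and

$$\mu_j=\frac{1+\lambda e^{2s_j}+Kw_j}{1+e^{2s_j}+w_j},\qquad s_{j+1}=s_j+\log\frac{|\lambda-\mu_j|}{\mu_j-1},\qquad w_{j+1}=w_j\Big(\frac{K-\mu_j}{\mu_j-1}\Big)^2.$$

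For $w_j=0$ the logarithm equals $-2s_j$. Hence, near $(s,w)=(0,0)$,

$$\mu_j=\mu+O(|s_j|+w_j),\qquad s_{j+1}=-s_j+O(w_j). \tag{14}$$

Fix a small $\kappa>0$, depending only on $K$ and $Z$. Let $k$ be the largest integer with $\Gamma^{2k}h\tau\le1$. Set $u^0=G^{-k}$ on $E_3$, and choose its values on $E_1,E_2$ so that $s_0=0$ and $w_0=\kappa\Gamma^{-2k}$. Initially $b_1=b_2\le K\kappa^{-1/2}G^{-k}$. Since $|E_1|,|E_2|\ge1/8$ on fine meshes,

$$\|u^0\|_\infty\le CG^{-k}\le C(h\tau)^{\theta(K)}.$$

We claim that $w_j\le2\kappa\Gamma^{2(j-k)}$ for $j\le k$. If this holds for all indices below $j$, then (14) gives $|s_i|+|\mu_i-\mu|\le C\kappa\Gamma^{2(i-k)}$ for $i<j$, with $C$ depending only on $K$. These bounds sum to $O(\kappa)$. So $w_j=\kappa\Gamma^{2(j-k)}e^{O(\kappa)}$, which closes the induction.

The same summation gives the first of the relations

$$|u^j|=G^{j-k}e^{O(\kappa)}\ \text{ on }E_3,\qquad h\tau\le\kappa b_1^2\qquad(j\le k). \tag{15}$$

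The second holds because $b_1$ decreases with $j$, and $b_1^2=K^2h\tau e^{O(\kappa)}/\kappa$ for $j=k$.

We return to the actual problem. Suppose that a run agrees with the model up to an index $j\le k$. Split $\varphi$ into the contribution $\varphi_{12}$ of $E_1\cup E_2$ and that of $E_3$. By (15) the latter lies between $0$ and $C\kappa b_1^2$ for all $\alpha$.

On fine meshes the values of $u^j$ on $E_1\cup E_2$ are small. Hence on $[0,1]$ the function $\varphi_{12}$ is quadratic, with second derivative at least $b_1^2$ and minimizer $1/\mu+O(\kappa)$. For $\alpha\ge1$ the moduli of both values are nondecreasing in $\alpha$. Since $Z$ is bounded away from zero outside its quadratic part, $\varphi_{12}(\alpha)\ge\varphi_{12}(1)$ for these $\alpha$. It follows that every minimizer of $\varphi$ is $1/\mu+O(\sqrt\kappa)$, and

$$|u^{j+1}|=G^{j+1-k}(1+O(\sqrt\kappa))\quad\text{on }E_3.$$

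If $j<k$, this is less than $G^{1/3}$. Then $\varphi$ coincides with the model near its minimizer, and the step is exactly $1/\mu_j$. If $j=k$, it exceeds $G^{2/3}$. Since $vZ'(v)<0$ for $G^{2/3}\le|v|\le G$, the modulus on $E_3$ never decreases again. The run does not converge to $\bar u$. Q.E.D.

## 6 Some extensions

We now consider sequences $u^{j+1}=\mathcal P(u^j-\alpha_j\tilde J'(u^j))$ with other step sizes. Recall that $m=1$. The classical restriction to short steps restores the desired form of (4), also when constraints are active.

**Proposition 2** *Let the standing assumptions hold, and let $0<\alpha_-\le\alpha_+<2/K$. There are $\delta,C>0$ and $\chi<1$ such that, on fine meshes, $\|u^0-u^*\|_\infty\le\delta$ and $\alpha_j\in[\alpha_-,\alpha_+]$ for all $j$ imply*

$$\|u^j-u^*\|_\infty\le C(h+\tau+\chi^j).$$

**Proof.** The point $\bar u$ is fixed for every step size. Hence $|u^{j+1}-\bar u|\le|(I-\alpha_j\bar A)(u^j-\bar u)|$ pointwise. Moreover, $\|I-\alpha_jA^*\|_2\le\max\{1-\alpha_-,\alpha_+K-1\}<1$. By (9) and Lemma 2, for large $\Omega$ each step reduces $\|u^j-\bar u\|_\Omega$ by a fixed factor in a ball of mesh-independent radius. It remains to use (10). Q.E.D.

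The instability caused by long steps is not confined to specially constructed problems or to exact line search. For $\beta\in(0,1]$, call a step *$\beta$-long* if $\varphi(\alpha)\le\varphi(0)$ and $\alpha\ge\beta\alpha^*$, where $\alpha^*$ is the exact step.

**Theorem 3** *Let the standing assumptions hold with a scalar interior optimal control, and let*

$$\beta\max_Da^*>2\min_Da^*.$$

*There is $R_1>0$ with the following property. For every $\delta>0$ and every sufficiently fine mesh there is $u^0\in\tilde{\mathcal U}$ with $\|u^0-\bar u\|_\infty\le\delta$ from which every sequence of $\beta$-long steps leaves the ball $\|u-\bar u\|_\infty\le R_1$.*

**Proof.** Testing (8) and (9) with the indicator of a box shows that $a^*\ge1$. Choose $a_1>\min a^*$ and $a_2<\max a^*$ such that $G:=\beta a_2/a_1-1>1$. Let $Q$ be a box whose closure contains a maximum point of $a^*$. By (9) we can choose $R_1\le R_0$ so that, on fine meshes, $a[u]\ge a_2$ on $Q$ for all $u$ in the ball.

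We may assume that $\delta\le R_1$. Fix $k$ with $G^k\delta>2R_1$. Choose $k+1$ points of $D$ at which $a^*$ takes distinct values $\lambda_0,\dots,\lambda_k<a_1$. Put $w=\varepsilon^{1/4}$, and let $E_i$ be the union of the boxes that meet the disc of radius $w$ around the $i$-th point. On fine meshes these sets and $Q$ are disjoint, and $|E_i|$ is comparable with $w^2$. Below, constants may depend on $k$, and $o(\cdot)$ refers to $\varepsilon\to0$.

Let $\Lambda$ be multiplication by $\lambda_i$ on $E_i$. Suppose that $v$ is a combination of the indicators $1_{E_i}$ with coefficients $O(w)$. Then $\mathcal Mv$ is $O(w^2)$ on a set of area $O(w)$, and $O(w^3)$ elsewhere. So (8) and (9) give, for $\bar u+e\in\tilde{\mathcal U}$,

$$\|\tilde J'(\bar u+e)-\Lambda v\|_2\le C\|e-v\|_2+o(w^2). \tag{16}$$

Take $v^0=w\sum_i1_{E_i}$ and $u^0=\bar u+v^0+\delta1_Q$. Suppose that $e^j=u^j-\bar u$ satisfies $\|e^j\|_\infty\le R_1$ for all $j\le k$, and define $v^{j+1}=(I-\alpha_j\Lambda)v^j$.

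On $E_i$ we have $v^j=w\,\pi_j(\lambda_i)$, where $\pi_j$ is a polynomial of degree at most $k$ with $\pi_j(0)=1$. Lagrange interpolation shows that $\|v^j\|_2\ge cw^2$. Also $\|1_Q\|_2\le w^4$. Induction with Lemma 3 and (16) now shows that $\|e^j-v^j\|_2=o(w^2)$, so that $e^j\ne0$, $\alpha_j\le\bar\alpha$, and the projection is inactive.

Applying (16) once more, in step $j$ we obtain

$$\varphi'(1/a_1)=-\langle(I-\Lambda/a_1)\Lambda v^j,\Lambda v^j\rangle+o(w^4)<0.$$

Thus $\alpha^*>1/a_1$, and $\alpha_j\ge\beta/a_1$.

By (8), $|e^{j+1}|\le C(|e^j|+\mathcal Me^j)$. Since $\|\mathcal Me^0\|_\infty=o(1)$, we have $\|\mathcal Me^j\|_\infty=o(1)$ for all $j\le k$. Hence on $Q$

$$|e^{j+1}|\ge(\alpha_ja_2-1)|e^j|-o(1)\ge G|e^j|-o(1).$$

This gives $|e^k|\ge G^k\delta-o(1)>R_1$ on $Q$, a contradiction. Q.E.D.

In particular, for every problem in this class, exact line search fails to be stable uniformly in the mesh as soon as $H_{uu}$ varies over $D$ by a factor larger than two.

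## 7 Final discussions

Our results do not contradict Theorem 1 in [10]. The limit in Section 2 is $O(\tau)$-close to a non-optimal solution of the Pontryagin system, whose control is $(0,0,0,0,1_{Q_{00}})$. What cannot be guaranteed is that the procedure stays near the optimal solution from which it started.

The damage need not be confined to a single box. In the proof of Theorem 2(iii) one may fix $\delta$ and take $|E|$ comparable with $\delta^2$. The objective value then exceeds the optimum by at least $|E|/6$ in all later iterations, however fine the mesh is.

The examples in Theorems 1 and 2 are nonconvex away from $u^*$. Theorem 3 covers convex problems too, but it asserts only an excursion from a fixed neighborhood, after which the iterates may return. Finally, Theorem 2(ii) loses an arbitrarily small amount in the exponent when $K\ge2$. We have not decided whether the radius is always at least $c(h\tau)^{\theta(K)}$, and in particular whether it stays bounded below for $K=2$.
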